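\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\gram}{gram}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Id}{Id}

\title{A short existence proof for the Gramians of\\
bilinear quadratic output systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fa\ss bender, Gugercin and Peters proved that the Gramians of a stable bilinear
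system with quadratic outputs exist and uniquely solve their Lyapunov equations
if three norm bounds hold: two on the bilinear coefficients and one on the
quadratic output. We give a shorter, self-contained proof. One geometric series
of operators yields the reachability Gramian, and its adjoint yields the
observability Gramians. Existence, the Lyapunov equations, uniqueness, and the
equality of two differently defined observability Gramians then follow from a
single estimate. Besides stability, the proof needs only one of the two bounds
on the bilinear coefficients, and no bound on the quadratic output.
\end{abstract}

\noindent\textbf{Key words.} Bilinear systems, quadratic outputs, Gramians,
generalized Lyapunov equations, Neumann series

\smallskip
\noindent\textbf{MSC codes.} 15A24, 93B05, 93B07, 93C10

\section{Introduction}
This note concerns bilinear quadratic output (BQO) systems
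\begin{subequations}\label{eq:BQO}
\begin{align}
 \dot x(t)&=Ax(t)+\sum_{k=1}^m N_kx(t)u_k(t)+Bu(t),\qquad x(0)=0,\\
 y(t)&=Cx(t)+\begin{bmatrix}x(t)^TM_1x(t)&\cdots&x(t)^TM_px(t)\end{bmatrix}^T,
\end{align}
\end{subequations}
with state $x(t)\in\R^n$, input $u(t)\in\R^m$ and output $y(t)\in\R^p$. The
coefficients are $A,N_k,M_j\in\R^{n\times n}$ with $M_j=M_j^T$,
$B\in\R^{n\times m}$ and $C\in\R^{p\times n}$. Throughout, $A$ is stable, and
$\alpha,\beta>0$ are constants with
\begin{equation}\label{eq:stable}
 \norm{e^{At}}\le\beta e^{-\alpha t}\qquad\text{for }t\ge0
\end{equation}
in the spectral norm. We also use the block rows
\[
 \cN=\begin{bmatrix}N_1&\cdots&N_m\end{bmatrix},\quad
 \cN_T=\begin{bmatrix}N_1^T&\cdots&N_m^T\end{bmatrix},\quad
 \cM=\begin{bmatrix}M_1&\cdots&M_p\end{bmatrix}.
\]
The case $\cM=0$ is that of bilinear systems (see, e.g., \cite{BenD11,ZhaL02}),
and the case $\cN=0$ is that of linear systems with quadratic outputs (see,
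e.g., \cite{BenGP22}).

Balanced truncation of \eqref{eq:BQO} is based on Gramians, which are defined as
infinite sums of integrals. Fa\ss bender, Gugercin and Peters \cite{FGP25} study
a reachability Gramian $P$, a standard and an alternative observability Gramian
$Q^S$ and $Q^A$, and an observability Gramian $Q^P$ that goes back to Padhi
\cite{Pad24}. Their existence theorem \cite[Theorem 4.1]{FGP25} states that
\begin{equation}\label{eq:old}
\begin{aligned}
 &P\text{ exists if}&\norm{\cN}^2&<2\alpha/\beta^2,\\
 &Q^S\text{ and }Q^P\text{ exist if}&
   \max\{\norm{\cN}^2,\norm{\cN_T}^2,\norm{\cM}^2\}&<2\alpha/\beta^2,\\
 &Q^A\text{ exists if}&\max\{\norm{\cN}^2,\norm{\cM}^2\}&<2\alpha/\beta^2.
\end{aligned}
\end{equation}
Under the respective conditions, $P$ and $Q^S$ are the unique positive
semidefinite solutions of generalized Lyapunov equations, and $Q^S=Q^P$
\cite[Theorem 4.4 and Corollary 4.5]{FGP25}. The existence proof extends the
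method of Zhang and Lam \cite{ZhaL02}: four families of kernels are bounded
pointwise by induction, and the bounds are then integrated and summed. The
Lyapunov equations are derived separately, the one for $Q^P$ by reference to
\cite{Pad24}. Uniqueness is obtained from a further estimate and a theorem on
positive operators \cite{Dam08}, and $Q^S=Q^P$ is deduced from uniqueness. In
the later papers \cite[Theorem 3.1 and Remark 3.2]{FGP26a} and
\cite[Section 3.1]{FGP26b}, the bound on $\cM$ is dropped for the solvability of
the equations, but it is kept for identifying the solution as a Gramian.

Here we derive all of these results from one geometric series, under the single
condition
\begin{equation}\label{eq:new}
 \min\{\norm{\cN}^2,\norm{\cN_T}^2\}<2\alpha/\beta^2,
\end{equation}
which is implied by each of the conditions in \eqref{eq:old}. The idea is to
integrate before estimating. The $i$th term of $P$ then has the form
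$\cG_i(BB^T)$ for a linear operator $\cG_i$, and the terms of all three
observability Gramians are built from the adjoints $\cG_i^*$. If $\sum\cG_i$
converges absolutely, then so does $\sum\cG_i^*$, so the observability Gramians
need no estimate of their own. In particular, the solution $Q$ used in
\cite{FGP26a,FGP26b} is the Gramian $Q^S$ under the standing assumptions of
those papers, whatever the size of $\cM$.

The ingredients are known. Neumann series are a standard means of solving
generalized Lyapunov equations; see \cite{Dam08} and
\cite[Theorem 2.1]{JarMPR18}. Our one estimate is the one that
\cite[proof of Theorem 4.4]{FGP25} uses for uniqueness, and the identity
\eqref{eq:QSterms} below is observed in \cite[Section 3.2.1]{FGP25}. The
adjointness of the two Lyapunov operators is classical and is used for a trace
formula in \cite[Lemma 3.7]{FGP26a}. It is also known that a bound involving
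only $A$ and $\cN\cN^T$ makes the generalized Lyapunov operator stable; see
\cite[Lemma 3.1]{Red19}. Our contribution is to apply adjointness term by term
to the series that define the Gramians, which replaces the separate arguments
described above and removes two of the three bounds. The proof relies on none of
the cited results.

The note is organized as follows. Section \ref{sec:prelim} fixes the operators.
In Section \ref{sec:gram} we recall the Gramians and compute their terms.
Section \ref{sec:exist} contains the theorem and its proof, and Section
\ref{sec:example} compares \eqref{eq:old} and \eqref{eq:new} on an example.

\section{Preliminaries}\label{sec:prelim}
Matrices carry the spectral norm, and linear operators on $\R^{n\times n}$ carry
the norm induced by it. For symmetric $X$, the notation $X\ge0$ ($X>0$) means
that $X$ is positive semidefinite (definite). Define
\begin{align*}
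 \cL(X)&=AX+XA^T,&
 \Pi(X)&=\sum_{k=1}^mN_kXN_k^T=\cN(I_m\otimes X)\cN^T,\\
 \cR(X)&=\int_0^\infty e^{At}Xe^{A^Tt}\,dt,&
 \Psi(X)&=\sum_{j=1}^pM_jXM_j.
\end{align*}
Integrating the derivative of $e^{At}Xe^{A^Tt}$ over $[0,\infty)$ gives
$\cL\cR=-\Id$.

A star denotes the adjoint with respect to the inner product $\tr(X^TY)$. The
adjoint of $X\mapsto UXV$ is $X\mapsto U^TXV^T$. Hence $\cL^*$, $\cR^*$ and
$\Pi^*$ are given by the formulas above with $A^T$, $N_k^T$, $\cN_T$ in place of
$A$, $N_k$, $\cN$. The product $\cR\Pi\cR\cdots\Pi\cR$ reads the same in both
directions, so for $i\ge1$ we have
\begin{equation}\label{eq:Gi}
 \cG_i:=(\cR\Pi)^{i-1}\cR,\qquad \cG_i^*=(\cR^*\Pi^*)^{i-1}\cR^*.
\end{equation}

By a \emph{kernel} we mean a square integrable function $\bar K$ on some
$[0,\infty)^d$ whose values are real matrices with $n$ rows. We write
\[
 \gram(\bar K)=\int_{[0,\infty)^d}\bar K(\tau)\bar K(\tau)^T\,d\tau\ \ge0 .
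\]
Note that $\gram([\bar K_1\ \ \bar K_2])=\gram(\bar K_1)+\gram(\bar K_2)$.

\begin{lemma}\label{lem:rule}
Let $\bar K$ be a kernel, $K=\gram(\bar K)$, and
$\mathcal H=[H_1\ \cdots\ H_q]$ with $H_k\in\R^{n\times n}$. Then
$e^{At}\mathcal H(I_q\otimes\bar K(\tau))$ is a kernel in the variables
$(\tau,t)$, and
\[
 \gram\bigl(e^{At}\mathcal H(I_q\otimes\bar K)\bigr)
 =\cR\Bigl(\sum_{k=1}^qH_kKH_k^T\Bigr).
\]
The same holds with $A^T$ and $\cR^*$ in place of $A$ and $\cR$.
\end{lemma}
\begin{proof}
The function is a block row with the blocks $e^{At}H_k\bar K(\tau)$, which are
square integrable by \eqref{eq:stable}. Integrating first over $\tau$ and then
over $t$, we see that the $k$th block contributes $\cR(H_kKH_k^T)$. The matrix
$A^T$ satisfies \eqref{eq:stable} as well.
\end{proof}

\section{Reachability and observability Gramians}\label{sec:gram}
We use the definitions of \cite[Section 3]{FGP25}. In each recursion below, $t$
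is a new time variable, and the earlier variables are suppressed. By Lemma
\ref{lem:rule}, all integrals converge. A Gramian is therefore said to
\emph{exist} if its defining series converges.

\subsection{Reachability Gramian}
\begin{definition}[Reachability Gramian $P$]
Let $\bar P_1=e^{At}B$ and $\bar P_{i+1}=e^{At}\cN(I_m\otimes\bar P_i)$ for
$i\ge1$. With $P_i=\gram(\bar P_i)$, set $P=\sum_{i\ge1}P_i$.
\end{definition}
We have $P_1=\cR(BB^T)$, and Lemma \ref{lem:rule} gives $P_{i+1}=\cR\Pi(P_i)$.
Thus
\begin{equation}\label{eq:Pterms}
 P_i=\cG_i(BB^T).
\end{equation}

\subsection{Observability Gramians}
\begin{definition}[Observability Gramians $Q^S$, $Q^A$ and $Q^P$]
Let $\bar Q^S_1=\bar Q^A_1=\bar Q^B_1=e^{A^Tt}C^T$ and, for $i,j\ge1$,
\begin{align*}
 \bar Q^S_{i+1}&=e^{A^Tt}\begin{bmatrix}\cN_T(I_m\otimes\bar Q^S_i)&
                  \cM(I_p\otimes\bar P_i)\end{bmatrix},\\
 \bar Q^A_{i+1}&=e^{A^Tt}\cM(I_p\otimes\bar P_i),\\
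 \bar Q^B_{i+1}&=e^{A^Tt}\cN_T(I_m\otimes\bar Q^B_i),\\
 \bar Q_{1,j}&=e^{A^Tt}\cM(I_p\otimes\bar P_j),\qquad
 \bar Q_{i+1,j}=e^{A^Tt}\cN_T(I_m\otimes\bar Q_{i,j}).
\end{align*}
Removing the bar stands for applying $\gram$. Set
\[
 Q^S=\sum_{i\ge1}Q^S_i,\qquad Q^A=\sum_{i\ge1}Q^A_i,\qquad
 Q^P=\sum_{i\ge1}Q^B_i+\sum_{i,j\ge1}Q_{i,j}.
\]
\end{definition}
The next lemma shows that the series for $Q^S$ is a regrouping of the series for
$Q^P$, and that the series for $Q^A$ is a part of it.

\begin{lemma}\label{lem:terms}
For all $i,j\ge1$,
\begin{subequations}
\begin{gather}
 Q^B_i=\cG_i^*(C^TC),\qquad Q_{i,j}=\cG_i^*\Psi(P_j),\label{eq:QPterms}\\
 Q^S_i=Q^B_i+\sum_{\ell=1}^{i-1}Q_{\ell,i-\ell},\label{eq:QSterms}\\
 Q^A_1=Q^B_1,\qquad Q^A_{j+1}=Q_{1,j}.\label{eq:QAterms}
\end{gather}
\end{subequations}
\end{lemma}
\begin{proof}
We have $Q^S_1=Q^B_1=\cR^*(C^TC)$, and Lemma \ref{lem:rule} gives
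$Q_{1,j}=\cR^*\Psi(P_j)$ and
\[
 Q^B_{i+1}=\cR^*\Pi^*(Q^B_i),\qquad
 Q_{i+1,j}=\cR^*\Pi^*(Q_{i,j}),\qquad
 Q^S_{i+1}=\cR^*\Pi^*(Q^S_i)+Q_{1,i}.
\]
The first two recursions and \eqref{eq:Gi} yield \eqref{eq:QPterms}. They also
say that $\cR^*\Pi^*$ raises the first index by one, so the third recursion
yields \eqref{eq:QSterms} by induction on $i$. Finally, \eqref{eq:QAterms} holds
by definition.
\end{proof}

\section{Existence of the Gramians}\label{sec:exist}
It remains to sum the terms. The following theorem contains
\cite[Theorems 4.1 and 4.4, Corollary 4.5]{FGP25}.

\begin{theorem}\label{thm:main}
Suppose that the BQO system \eqref{eq:BQO} satisfies \eqref{eq:stable} and
\[
 \min\{\norm{\cN}^2,\norm{\cN_T}^2\}<2\alpha/\beta^2 .
\]
\begin{enumerate}
\item[(a)] The Gramians $P$, $Q^S$, $Q^P$ and $Q^A$ exist. Their series and the
series $\cG=\sum_{i\ge1}\cG_i$ converge absolutely, and with $F=C^TC+\Psi(P)$,
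\begin{equation}\label{eq:formulas}
 P=\cG(BB^T),\qquad Q^S=Q^P=\cG^*(F),\qquad Q^A=\cR^*(F).
\end{equation}
\item[(b)] The matrices $P$, $Q^S$ and $Q^A$ are, in this order, the unique
solutions $X\in\R^{n\times n}$ of
\begin{subequations}\label{eq:lyap}
\begin{align}
 AX+XA^T+\sum_{k=1}^mN_kXN_k^T+BB^T&=0,\\
 A^TX+XA+\sum_{k=1}^mN_k^TXN_k+\sum_{j=1}^pM_jPM_j+C^TC&=0,\\
 A^TX+XA+\sum_{j=1}^pM_jPM_j+C^TC&=0.
\end{align}
\end{subequations}
\item[(c)] The Gramians are symmetric positive semidefinite. If $(A,B)$ is
reachable, then $P>0$. If $(A,C)$ is observable, then $Q^S>0$ and $Q^A>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By \eqref{eq:stable}, both $\cR$ and $\cR^*$ have norm at most
$\beta^2/(2\alpha)$. Since $\norm{I_m\otimes X}=\norm{X}$, we also have
$\norm{\Pi}\le\norm{\cN}^2$ and $\norm{\Pi^*}\le\norm{\cN_T}^2$. Hence
$\norm{\cR\Pi}<1$ or $\norm{\cR^*\Pi^*}<1$. By \eqref{eq:Gi} and the geometric
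series, one of the statements
\begin{equation}\label{eq:summable}
 \sum_{i\ge1}\norm{\cG_i}<\infty,\qquad \sum_{i\ge1}\norm{\cG_i^*}<\infty
\end{equation}
holds. Then both hold, because taking adjoints is a linear map on a
finite-dimensional space and is therefore bounded.

By \eqref{eq:Pterms}, the series $\sum_iP_i$ converges absolutely to
$\cG(BB^T)$. By \eqref{eq:QPterms}, the double series in $Q^P$ is the product of
the absolutely convergent series $\sum_i\cG_i^*$ and $\sum_j\Psi(P_j)$. Thus
\[
 Q^P=\sum_{i\ge1}\cG_i^*(C^TC)+\sum_{i,j\ge1}\cG_i^*\Psi(P_j)=\cG^*(F),
\]
with absolute convergence. Grouping the terms as in \eqref{eq:QSterms} gives
$Q^S=Q^P$. Keeping only the terms with $i=1$ gives $Q^A=\cR^*(F)$ by
\eqref{eq:QAterms}.

(b) Summing $\cG_{i+1}=\cR\Pi\cG_i$ over $i\ge1$ gives $\cG=\cR+\cR\Pi\cG$. We
apply $\cL$ and use $\cL\cR=-\Id$ to obtain $(\cL+\Pi)\cG=-\Id$. In finite
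dimensions a right inverse is an inverse, and inversion commutes with taking
adjoints. Hence
\[
 \cG=-(\cL+\Pi)^{-1},\qquad \cG^*=-(\cL^*+\Pi^*)^{-1},\qquad
 \cR^*=-(\cL^*)^{-1}.
\]
The equations \eqref{eq:lyap} read $(\cL+\Pi)(X)=-BB^T$,
$(\cL^*+\Pi^*)(X)=-F$ and $\cL^*(X)=-F$. Their unique solutions are therefore
the matrices \eqref{eq:formulas}.

(c) Every term of each series is symmetric positive semidefinite, so it suffices
to check definiteness of the first term. If $v^TP_1v=0$, then $v^Te^{At}B=0$ for
all $t\ge0$. Differentiating at $t=0$ gives $v^TA^kB=0$ for all $k\ge0$, and so
$v=0$ if $(A,B)$ is reachable. The same argument with $(A^T,C^T)$ applies to
$Q^S_1=Q^A_1$.
\end{proof}

\begin{remark}
The norm bound enters only through \eqref{eq:summable}. The theorem thus remains
true, with the same proof, whenever $A$ is stable and $\cR\Pi$ has spectral
radius less than one, since the powers of $\cR\Pi$ then decay geometrically.
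This is the usual convergence condition for the fixed-point iteration for
generalized Lyapunov equations \cite{Dam08,JarMPR18}. The size of $\cM$ is
irrelevant because $\Psi$ is never iterated: it occurs at most once in each term
of \eqref{eq:QPterms}.
\end{remark}

\section{An example}\label{sec:example}
Let $m=n$ and $p=1$, let $e_1,\dots,e_n$ be the standard basis of $\R^n$, and
for $\mu,\nu>0$ take
\[
 A=-\tfrac12I_n,\qquad N_k=\nu e_ke_1^T,\qquad B=I_n,\qquad C=0,\qquad
 M_1=\mu I_n .
\]
With $\alpha=\frac12$ and $\beta=1$, the threshold is $2\alpha/\beta^2=1$, while
\[
 \norm{\cN}^2=\nu^2,\qquad\norm{\cN_T}^2=n\nu^2,\qquad\norm{\cM}^2=\mu^2 .
\]
Here $\cR=\Id$, $\Pi(X)=\nu^2(e_1^TXe_1)I_n$ and
$\Pi^*(X)=\nu^2\tr(X)e_1e_1^T$. For $\nu<1$, the formulas \eqref{eq:formulas}
become
\[
 P=\frac{1}{1-\nu^2}I_n,\qquad Q^A=\mu^2P,\qquad
 Q^S=Q^P=\frac{\mu^2}{1-\nu^2}\Bigl(I_n+\frac{n\nu^2}{1-\nu^2}e_1e_1^T\Bigr).
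\]
So the Gramians exist although, for large $n$ and $\mu$, both $\norm{\cN_T}^2$
and $\norm{\cM}^2$ exceed the threshold in \eqref{eq:old} by an arbitrary
factor. For $\nu=1$ we have $P_i=I_n$ for every $i$, and $P$ does not exist. The
strict inequality in \eqref{eq:new} therefore cannot be relaxed in general.

\section{Conclusion}
For a stable BQO system satisfying \eqref{eq:new}, the Gramians $P$, $Q^S$,
$Q^P$ and $Q^A$ can all be read off from one Neumann series and its adjoint.
This gives their existence and their characterization by Lyapunov equations in
one argument, and it explains the identity $Q^S=Q^P$ as two orders of summation
of the same series. No restriction on the size of the quadratic output is
needed.

\end{document}
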